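\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\NE}{\mathbf{H}}
\newcommand{\FINGER}{\widehat{\mathbf{H}}}
\newcommand{\MT}{\widehat{\mathbf{T}}}
\newcommand{\RP}{\mathbf{R}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\lmax}{\lambda_{\max}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{The modified Taylor bound for von Neumann entropy\\
via a chord of the logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, He, Hu and Shi proved that their modified Taylor approximation, which is
defined for every density matrix other than the maximally mixed one, is an
upper bound for the von Neumann entropy. We prove this theorem from the
concavity of the logarithm and one use of Rolle's theorem, with no auxiliary
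estimate and no remainder formula. We also give a proof without derivatives or
integrals, in which a geometric sum is squared and one limit is taken. The
first method also yields the known bounds for FINGER and for the radial
projection. For a graph with $n$ vertices, non-negative weights and at least
one edge of positive weight, it shows that the modified Taylor error exceeds
$1/(2n)$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Entropy is a standard way to describe the structure of a network by a single
number. Braunstein et al.\ \cite{BGS} treated the normalized combinatorial
Laplacian of a graph as a quantum state, and De Domenico et al.\ \cite{DNAL}
used the entropy of this state to compare the layers of a multilayer network.
However, its definition involves every eigenvalue of a large matrix. For this
reason it is often replaced by a quadratic approximation, and one wants to know
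on which side of the true value the approximation lies.

\subsection{Von Neumann entropy}

Throughout, $\brho$ is an $n\times n$ \emph{density matrix} with $n\ge2$, that
is, a positive semidefinite matrix of trace $1$. Its eigenvalues are
$\lambda_1,\ldots,\lambda_n$, and the largest is $\lmax$. Let $f(x)=-x\ln x$,
with $f(0)=0$, so that $f$ is continuous on $[0,\infty)$. The
\emph{von Neumann entropy} is
\[
\NE(\brho)=\sum_{i=1}^n f(\lambda_i).
\]
We define $\kappa\ge0$ by
\begin{equation}\label{eq:kappa}
\kappa^2=\sum_{i=1}^n\Big(\lambda_i-\frac1n\Big)^2
=\Big\|\brho-\frac1n\bm I\Big\|_F^2=\tr(\brho^2)-\frac1n .
\end{equation}

\subsection{Von Neumann graph entropy}

Let $G$ be an undirected simple graph on $n$ vertices with non-negative
weights, at least one of them positive. If $\bm L$ is its combinatorial
Laplacian, then $\brho_G=\bm L/\tr\bm L$ is a density matrix. We write $\NE(G)$
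for $\NE(\brho_G)$, and likewise for the approximations below.

Chen et al.\ \cite{FINGER} introduced the approximation FINGER, which is a
lower bound for $\NE$. Choi et al.\ \cite{CHHS} bounded its error from below
and introduced the \emph{modified Taylor approximation}, defined for
$\lmax\ne1/n$ by
\begin{equation}\label{eq:MT}
\MT(\brho)=\ln n+\sigma\kappa^2,\qquad
\sigma=\frac{-n\lmax\ln(n\lmax)+n\lmax-1}{n(\lmax-1/n)^2}.
\end{equation}
The main theorem about their approximations \cite[Theorem 2]{CHHS} is
\begin{equation}\label{eq:main}
\MT(\brho)\ge\NE(\brho).
\end{equation}
In the excluded case $\brho=\bm I/n$ and $\kappa=0$, so equality holds whatever
value is given to $\sigma$.

Inequality \eqref{eq:main} is also a case of the comparison between relative
entropy and $\chi^2$-divergence of Sason and Verd\'u \cite{SV}, and it follows
quickly from the remainder formulas of Taylor and of Hermite. Our purpose is to
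prove it with fewer tools than any of these arguments. The proof in
Section~\ref{sec:MT} differentiates once and never looks at the value of
$\sigma$. The independent proof in Section~\ref{sec:poly} does not
differentiate at all. Section~\ref{sec:compare} sets them beside the earlier
proofs and says what is saved and what is not.

\section{Quadratic Approximations}
\label{sec:main}

If $q$ is a quadratic polynomial, then $\sum_i q(\lambda_i)$ is determined by
$n$ and $\kappa$. So it is enough to compare $q$ with $f$ on an interval that
contains the spectrum. We use one property of the logarithm.

\begin{lemma}\label{lem:chord}
Let $\ell$ be an affine function, and suppose that $\ln x+\ell(x)$ vanishes at
two points $0<u<v$. Then it is positive on $(u,v)$ and negative on $(0,u)$ and
on $(v,\infty)$.
\end{lemma}

\begin{proof}
The function is strictly concave. Hence it lies above its chord over $[u,v]$,
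which is zero, and below the extension of that chord.
\end{proof}

\subsection{FINGER-\texorpdfstring{$\FINGER$}{H}}

FINGER is $\FINGER(\brho)=-(\ln\lmax)(1-\tr(\brho^2))$. The next statement is
\cite[Theorem 1]{CHHS}, with the right side of its first part written out. It
is not needed for \eqref{eq:main}.

\begin{theorem}\label{thm:finger}
Every density matrix $\brho$ satisfies
\begin{itemize}
\item[(1)] $\FINGER(\brho)\ge-2\lmax(1-\lmax)\ln\lmax$;
\item[(2)] $\NE(\brho)\ge\FINGER(\brho)$, with equality exactly when $\lmax=1$;
\item[(3)] $\NE(\brho)-\FINGER(\brho)\ge\lmax\NE(\brho)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $b=\lmax$. If $b=1$, all the terms vanish, so let $b<1$. Part (1) follows
from $\tr(\brho^2)\le b^2+(1-b)^2$. The function $\ln x-\frac{1-x}{1-b}\ln b$
vanishes at $b$ and at $1$, so by Lemma~\ref{lem:chord} it is non-positive on
$(0,b]$. Thus $(1-b)f(x)\ge-(\ln b)\,x(1-x)$ on $[0,b]$, and summing over the
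spectrum gives (3). Part (2) follows from (3), since $\NE(\brho)\ge f(b)>0$.
\end{proof}

\subsection{Modified Taylor-\texorpdfstring{$\MT$}{T}}
\label{sec:MT}

For $0<a<b$, let
\begin{equation}\label{eq:q}
q(x)=f(a)+f'(a)(x-a)+\sigma(x-a)^2,
\end{equation}
where $\sigma$ is chosen so that $q(b)=f(b)$. For $a=1/n$ and $b=\lmax$, this
is the $\sigma$ in \eqref{eq:MT}, and $\sum_i q(\lambda_i)=\MT(\brho)$. This is
how $\MT$ is defined in \cite{CHHS}.

\begin{lemma}\label{lem:major}
Let $0<a<b$. Then $q\ge f$ on $[0,b]$, with equality only at $a$ and $b$.
\end{lemma}

\begin{proof}
Let $h=q-f$. Since $h(a)=h(b)=0$, Rolle's theorem gives $r\in(a,b)$ with
$h'(r)=0$. Also $h'(a)=0$, and $h'(x)$ is $\ln x$ plus an affine function. By
Lemma~\ref{lem:chord}, $h'$ is positive on $(a,r)$ and negative outside
$[a,r]$. So $h$ falls to $0$ at $a$, rises until $r$, and falls to $0$ at $b$,
strictly in each case.
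\end{proof}

\begin{theorem}\label{thm:MT}
If $\brho$ is a density matrix with $\lmax\neq1/n$, then
$\MT(\brho)>\NE(\brho)$.
\end{theorem}

\begin{proof}
Take $a=1/n$ and $b=\lmax$ in Lemma~\ref{lem:major}, and sum over the spectrum.
The inequality is strict because some eigenvalue is smaller than the mean
$1/n$.
\end{proof}

This completes the proof of \eqref{eq:main}. Fig.~\ref{fig:chord} shows the
argument.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=1.1]
\fill[gray!25] plot[domain=1:5,samples=60] (\x,{ln(\x)}) -- (5,2.0236) -- cycle;
\draw[->] (0,0) -- (5.6,0) node[right] {$x$};
\draw[thick] plot[domain=0.3:5.3,samples=90] (\x,{ln(\x)});
\node[right] at (5.3,1.668) {$\ln x$};
\draw (0.3,-0.354) -- (5.3,2.175);
\draw[dotted] (3.446,0) node[below] {$r$} -- (3.446,1.237);
\draw[dotted] (5,0) node[below] {$b$} -- (5,2.0236);
\node[below] at (1.05,0) {$a$};
\end{tikzpicture}
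\caption{Lemma~\ref{lem:major} for $a=1$ and $b=5$. The derivative $h'$ is the
height of the curve above the line. The condition $h(b)=0$ says that the two
shaded regions have equal area.}
\label{fig:chord}
\end{figure}

\subsection{Modified Taylor-\texorpdfstring{$\MT$}{T} without calculus}
\label{sec:poly}

The second proof starts from the closed form \eqref{eq:MT} and uses neither of
the lemmas above. Its only analytic input is the limit
$m(x^{1/m}-1)\to\ln x$ for $x>0$, which can serve as the definition of the
logarithm. Let $\varphi(x)=x\ln x-x+1$, with $\varphi(0)=1$.

\begin{lemma}\label{lem:poly}
If $0\le x\le t$, then $(t-1)^2\varphi(x)\ge(x-1)^2\varphi(t)$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge1$ and put $y=x^{1/m}$, $z=t^{1/m}$. Write
\[
(1+w+\cdots+w^{m-1})^2=A(w)+B(w),
\]
where $A(w)=1+2w+\cdots+mw^{m-1}$ consists of the terms of degree less than
$m$. All coefficients are non-negative, and $y^jz^k\ge z^jy^k$ for $j<k$. Hence
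$A(y)B(z)\ge A(z)B(y)$. Adding $A(y)A(z)$ and multiplying by $(1-y)^2(1-z)^2$
gives
\[
(1-y)^2A(y)\,(1-t)^2\ \ge\ (1-z)^2A(z)\,(1-x)^2 .
\]
Now let $m\to\infty$. We have
\[
(1-y)^2A(y)=1-(m+1)y^m+my^{m+1}=1-x+x\,m(x^{1/m}-1)\longrightarrow\varphi(x),
\]
including at $x=0$, and in the same way $(1-z)^2A(z)\to\varphi(t)$.
\end{proof}

\begin{proof}[Second proof of \eqref{eq:main}]
Let $t=n\lmax>1$, so that $\sigma=-n\varphi(t)/(t-1)^2$. By
Lemma~\ref{lem:poly},
\[
\ln n-\NE(\brho)=\frac1n\sum_{i=1}^n\varphi(n\lambda_i)
\ge\frac{\varphi(t)}{n(t-1)^2}\sum_{i=1}^n(n\lambda_i-1)^2
=-\sigma\kappa^2 .\qedhere
\]
\end{proof}

\section{Comparison of proofs}
\label{sec:compare}

\subsection{Earlier proofs}

Choi et al.\ \cite{CHHS} work with the same function $h=q-f$, and we have taken
this starting point from them. They use $h''=2\sigma+1/x$. Their Lemma~4
locates the inflection point between $1/n$ and $\lmax$ by three inequalities
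for the explicit value of $\sigma$. They then argue by convexity or concavity
on three intervals.

The shortest earlier argument known to us uses the fact that
$g(x)=\varphi(x)/(x-1)^2$ is decreasing, which is the content of
Lemma~\ref{lem:poly}. This function is familiar from Bennett's inequality
\cite[Chapter 11]{SW}. Sason and Verd\'u use its monotonicity to compare
relative entropy with $\chi^2$-divergence
\cite[proof of Theorem 2, and Section IV]{SV}. The monotonicity can be read off
from Taylor's formula with integral remainder,
\[
g(x)=\int_0^1\frac{1-s}{1-s+sx}\,ds .
\]
It also follows from l'Hospital's rule for monotonicity \cite{AVV}, applied on
each side of $x=1$, together with the concavity of the logarithm.

Finally, Hermite's remainder formula \cite[Chapter 3]{Davis} gives
\[
q(x)-f(x)=\frac{(x-a)^2(b-x)}{6\xi^2}
\]
for some $\xi>0$ depending on $x$. See \cite{SS} for the use of this formula in
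entropy bounds.

\subsection{What is saved}

Table~\ref{tab:compare} lists what each proof needs. In Section~\ref{sec:MT},
Rolle's theorem supplies a second zero of $h'$, whose position is irrelevant.
So there is no constant to estimate, no identity to verify and no quotient to
analyze. In Section~\ref{sec:poly} there is no derivative, integral or
convexity, and no division into intervals.

\begin{table}[t]
\centering
\small
\begin{tabular}{lcl}
\hline
Proof & Derivatives of $f$ & Further input\\
\hline
Hermite & 3 & remainder formula (Rolle five times)\\
Taylor & 2 & integral remainder formula\\
Choi et al. & 2 & three inequalities for $\sigma$\\
l'Hospital & 1 & monotonicity rule, concavity of $\ln$\\
Section~\ref{sec:MT} & 1 & Rolle once, concavity of $\ln$\\
Section~\ref{sec:poly} & 0 & $m(x^{1/m}-1)\to\ln x$\\
\hline
\end{tabular}
\caption{Ingredients of the proofs of \eqref{eq:main}.}
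\label{tab:compare}
\end{table}

The gain is in the tools, and it is modest because the earlier proofs are
already short. If a remainder formula is quoted without proof, the Taylor and
Hermite arguments take no more lines than ours. Nor are the general devices
new. Tracking the signs of a derivative is classical in the theory of moment
bounds \cite{KS}, and our first proof is a close relative of the l'Hospital
argument. Proving inequalities for powers through geometric sums is also
classical \cite[Chapter II]{HLP}. We have not seen the proof of
Lemma~\ref{lem:poly} elsewhere.

\section{Applications}
\label{sec:applications}

\subsection{Radial Projection-\texorpdfstring{$\RP$}{R}}

The radial projection of \cite{CHHS} is $\RP(\brho)=f(b)+(n-1)f(a)$, where
\[
a=\frac1n-\frac{\kappa}{\sqrt{n(n-1)}},\qquad
b=\frac1n+\sqrt{\frac{n-1}{n}}\,\kappa .
\]
Here $a\ge0$, because $\tr(\brho^2)\le1$. The inequality $\RP\ge\NE$ is
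reported in \cite{CHHS} as a numerical observation. It is in fact a theorem of
Harremo\"es and Tops\o e \cite{HT}; see also Berry and Sanders \cite{BS}. Since
$a$ and $b$ are arbitrary in Lemma~\ref{lem:major}, that lemma proves it too.

\begin{theorem}\label{thm:radial}
Every density matrix $\brho$ satisfies $\RP(\brho)\ge\NE(\brho)$.
\end{theorem}

\begin{proof}
If $\kappa=0$, both sides equal $\ln n$. If $a=0$, then $\tr(\brho^2)=1$ and
both sides vanish. So let $0<a<b$. The numbers $d_i=\lambda_i-1/n$ sum to zero,
and the Cauchy--Schwarz inequality gives
\[
d_i^2=\Big(\sum_{j\ne i}d_j\Big)^2\le(n-1)(\kappa^2-d_i^2).
\]
Hence $\lambda_i\le b$ for all $i$, which is Samuelson's inequality \cite{Sam}.
The vector $(b,a,\ldots,a)$ has the same sum and the same sum of squares as the
spectrum. With $q$ as in \eqref{eq:q}, Lemma~\ref{lem:major} therefore gives
\[
\NE(\brho)\le\sum_{i=1}^n q(\lambda_i)=q(b)+(n-1)q(a)=\RP(\brho).\qedhere
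\]
\end{proof}

\subsection{The error for graphs}

The first open problem in \cite{CHHS} asks whether $\MT$ has an error bound
like Theorem~\ref{thm:finger}~(3). For graphs there is an additive lower bound,
but the direct analogue fails.

\begin{proposition}\label{prop:error}
Let $G$ be a graph on $n$ vertices with non-negative weights, at least one of
them positive, and let $\sigma$ be given by \eqref{eq:MT} for $\brho_G$.
\begin{itemize}
\item[(1)] We have
$\displaystyle\MT(G)-\NE(G)\ge\frac{n+\sigma}{n^2}>\frac1{2n}$.
\item[(2)] For the unweighted complete graph $K_n$, the first inequality in (1)
is an equality, and the error is less than $(n+1)/(2n^2)$.
\item[(3)] There is no constant $c>0$ such that
$\MT(G)-\NE(G)\ge c\,\lmax\NE(G)$ for all such graphs.
\end{itemize}
\end{proposition}

\begin{proof}
Since $0$ is an eigenvalue of $\brho_G$, we have $\lmax>1/n$. Take $a=1/n$ and
$b=\lmax$, and let $h$ and $r$ be as in the proof of Lemma~\ref{lem:major}.
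Then $h'(x)=\ln(x/a)+2\sigma(x-a)$. The equation $h'(r)=0$ says that $-2\sigma$
is the slope of the chord of $\ln$ over $[a,r]$, so
\begin{equation}\label{eq:slope}
\frac1{\lmax}<-2\sigma<n .
\end{equation}
\begin{itemize}
\item[(1)] The error is $\sum_i h(\lambda_i)$, a sum of non-negative terms. One
of them is $h(0)=a+\sigma a^2=(n+\sigma)/n^2$, which exceeds $1/(2n)$ by
\eqref{eq:slope}.
\item[(2)] The other $n-1$ eigenvalues of $\brho_{K_n}$ all equal
$\lmax=1/(n-1)$, where $h$ vanishes. By \eqref{eq:slope}, $\sigma<-(n-1)/2$.
\item[(3)] For $K_n$ the error is less than $1/n$ by (2), whereas
$\lmax\NE(K_n)=\ln(n-1)/(n-1)$. Let $n\to\infty$. \qedhere
\end{itemize}
\end{proof}

\section{Final remarks}

The bounds for $\FINGER$, $\MT$ and $\RP$ all come from the position of the
logarithm relative to a chord. The estimate \eqref{eq:slope}, which is a
prerequisite of the proof in \cite{CHHS}, appears here as a by-product. We
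leave two questions.

\begin{itemize}
\item[(1)] By Proposition~\ref{prop:error}, the constant $1/2$ in the bound
$1/(2n)$ is optimal, as complete graphs show. What is the best lower bound for
connected unweighted graphs of bounded degree?
\item[(2)] Does the argument of Lemma~\ref{lem:poly} extend to interpolating
polynomials of higher degree, which bring in $\tr(\brho^3)$ and higher moments?
\end{itemize}

\end{document}
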